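# On the vector lower levels that admit a concave exact penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilevel program with a linear multi-objective lower level has a concave exact penalty. We ask which other lower levels have one on every polytope. For a fixed decision of the leader and finitely many continuous semistrictly quasiconvex objectives, we give a complete local classification. Wherever the dominance cone has rank at least three, the follower must be linear in homogeneous coordinates. This class contains systems of ratios with different denominators, for which one linear program computes an exact penalty. Convex objectives must have the dominance relation of linear ones. So must arbitrary continuous objectives, if the penalty is to be jointly concave in the variables of both levels.

*Keywords:* Bilevel programming; Multiple objective programming; Fractional programming; Penalty methods

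## 1. Introduction

Let $Z\subset\mathbb R^n\times\mathbb R^m$ be a polytope, and put $Y(x)=\{y:(x,y)\in Z\}$. We consider the problem

$$(P)\qquad \operatorname{Min}\{F(x,y):(x,y)\in Z,\ y\in\mathscr E(x)\},$$

where $F$ is concave and $\mathscr E(x)$ is the set of weakly efficient solutions of

$$MOP(x)\qquad \operatorname*{Min}_{y\in Y(x)}\ f(x,y)=(f_1(x,y),\dots,f_r(x,y)).$$

For $f(x,y)=Cy$, Ankhili and Mansouri (2009) showed that

$$h(x,y)=\max_{u\in Y(x)}\ \min_j\ C_j(y-u)$$

is concave, nonnegative on $Z$, and zero exactly on the feasible set of $(P)$. For large $\mu$, the problem $(P)$ is then equivalent to minimizing the concave function $F+\mu h$ over $Z$. Their method extends that of Bolintineanu and El Maghri (1997), which has no leader's variable. For nonlinear followers, Bonnel and Morgan (2006) gave a penalty method that converges in the limit.

The exactness argument uses the follower's linearity only to obtain a concave penalty. This suggests the question studied here: *which followers have a concave penalty, of any form, on every polytope?* We allow no auxiliary variables in the penalized problem.

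Several sufficient conditions are known. Linear followers give a feasible set made of faces (Calvete and Galé, 2011), and so do quasiconcave scalar followers with unique responses (Calvete and Galé, 1998). Ratios with a common denominator reduce to the linear case by the transformation of Charnes and Cooper (1962). General ratios do not, since their weakly efficient set may end inside an edge (Kornbluth and Steuer, 1981). The closest converse that we know is the characterization by Martos (1965) of the scalar functions that attain their minimum at a vertex. We know of no published converse for several objectives.

Our main result, Theorem 3.1, concerns concavity in $y$ for a fixed $x$, with continuous semistrictly quasiconvex objectives. It gives three local normal forms that together are necessary and sufficient. In particular, $r\ge3$ such objectives with independent gradients must locally order points as ratios with a common denominator do. Without independence, further followers appear, and the exact penalty method extends to them.

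Section 2 contains preliminaries. Section 3 gives the penalty, the classification and examples. Section 4 shows that only linear followers remain if the objectives are convex, or if joint concavity in $(x,y)$ is required.

## 2. Preliminaries

**Definition 2.1.** Let $G$ be a nonempty subset of a polytope $Z$. A *concave penalty* for $G$ is a concave function $\psi:Z\to[0,\infty)$ whose zero set is $G$. It is *exact* if, for each concave $F:Z\to\mathbb R$ and all large $\mu$, the minimizers of $F+\mu\psi$ on $Z$ are those of $F$ on $G$.

The first lemma is standard. Its second part is the argument of Ankhili and Mansouri (2009), applied to the vertices of $Z$.

**Lemma 2.1.** *The set $G$ has a concave penalty if and only if it is a union of faces of $Z$. Every concave penalty is exact.*

**Proof.** A nonnegative concave function that vanishes at a relative interior point of a face vanishes on that face. Conversely, each face is the zero set in $Z$ of an affine function that is nonnegative on $Z$. The minimum of these functions over the faces contained in $G$ is a concave penalty.

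Choose $\mu>0$ so that $\mu\psi$ exceeds the oscillation of $F$ over the vertices at every vertex outside $G$. The concave function $F+\mu\psi$ attains its minimum at a vertex, and all minimizing vertices lie in $G$. Its minimum is therefore $F^*=\min_GF$. Any minimizer $z$ is a convex combination of minimizing vertices. Hence $F(z)\ge F^*$ and $\psi(z)=0$. □

Until Theorem 4.2, we fix $x$ and omit it. Let $U\subset\mathbb R^m$ be nonempty, open and convex, and let $f:U\to\mathbb R^r$. We write $u\prec y$, and say that $u$ *dominates* $y$, if $f_j(u)<f_j(y)$ for all $j$. For a polytope $Y\subset U$, the weakly efficient set $\mathscr E(Y)$ consists of the points of $Y$ that no point of $Y$ dominates. We use two assumptions.

$(H_1)$ Each $f_j$ is continuous and semistrictly quasiconvex: if $f_j(u)<f_j(y)$, then $f_j<f_j(y)$ on the segment $(y,u]$.

$(H_2)$ Every point of $U$ is dominated by some point of $U$.

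Assumption $(H_1)$ implies quasiconvexity, and covers convex and linear fractional objectives. Assumption $(H_2)$ only excludes a trivial case (Remark 2.1).

The *dominance cone* at $y$ is

$$K(y)=\{d:\ y+td\in U\text{ and }y+td\prec y\text{ for some }t>0\}.$$

Continuity of $f$ makes the graph of $K$ open. Under $(H_1)$ and $(H_2)$, $K(y)$ is a nonempty convex cone not containing $0$. Moreover, a point $y\in Y$ belongs to $\mathscr E(Y)$ if and only if $K(y)\cap(Y-y)=\emptyset$. Set

$$N(y)=\{a:\mathbb R^m\to\mathbb R\text{ affine}:\ a(y)=0,\ \nabla a\cdot d\le0\text{ for all }d\in K(y)\}.$$

This is a nonzero pointed convex cone, the graph of $N$ is closed, and

$$K(y)=\{d:\nabla a\cdot d<0\text{ for all }a\in N(y)\setminus\{0\}\}.$$

We call $\dim N(y)$ the *rank* at $y$. If the objectives are differentiable with nonzero gradients, it is the rank of the Jacobian.

**Lemma 2.2.** *Under $(H_1)$ and $(H_2)$, the following are equivalent.*

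(a) *For every polytope $Y\subset U$, the set $\mathscr E(Y)$ has a concave penalty.*

(b) *For every polytope $Y\subset U$, every linear function attains its minimum over $\mathscr E(Y)$ at a vertex of $Y$.*

(c) *If $a\in N(y)$, $y'\in U$ and $a(y')=0$, then $a\in N(y')$.*

*These conditions imply:*

$(L)$ *If $d\in K(y)$, every $f_j$ is strictly decreasing in the direction $d$ along the whole chord $(y+\mathbb Rd)\cap U$.*

**Proof.** Lemma 2.1 gives (a)⇒(b).

Assume (b). By separation, $\mathscr E(Y)$ lies in the convex hull of the weakly efficient vertices. Thus, if a relative interior point of a simplex is weakly efficient, so are all its vertices. We claim:

$(*)$ For an affine subspace $M$, either every point of $M\cap U$ is dominated by a point of $M\cap U$, or none is.

Let $u,y',y\in M\cap U$, with $u\prec y'$ and $y\ne y'$. If $y'$ lies between $u$ and $y$, quasiconvexity gives $f_j(y)\ge f_j(y')>f_j(u)$ for all $j$, so $u\prec y$. Otherwise there is a segment or triangle in $M\cap U$ that contains $u$, has $y'$ as a vertex, and has $y$ in its relative interior. Since $y'$ is dominated in this simplex, so is $y$. This proves $(*)$.

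Let $0\ne a\in N(y)$, and apply $(*)$ to $M=\{a=0\}$. At each $y'\in M\cap U$, the cone $K(y')$ misses $\ker\nabla a$. So exactly one of $a,-a$ belongs to $N(y')$. Both conditions are closed in $y'$, and $M\cap U$ is connected. This gives (c).

Next let $d\in K(y)$, and apply $(*)$ to $M=y+\mathbb Rd$. At each point of the chord, exactly one of $d,-d$ lies in the dominance cone. Both conditions are open, so it is always $d$. Hence $f_j$ can attain its minimum on a subsegment only at the last point. This gives $(L)$.

Finally, assume (c), and let $y\in\mathscr E(Y)$. Separating $Y$ from $y+K(y)$ gives a nonzero $a\in N(y)$ with $a\ge0$ on $Y$. By (c), the face $Y\cap\{a=0\}$ is weakly efficient. Thus $\mathscr E(Y)$ is a union of faces, and (a) follows. □

We call the follower *facial* when (a) holds.

**Remark 2.1.** The proof of $(*)$ does not use $(H_2)$. Taking $M=\mathbb R^m$, we see that a facial follower satisfying $(H_1)$ either satisfies $(H_2)$ or has no dominated point. In the latter case, $\psi=0$ is a penalty.

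**Lemma 2.3.** *Suppose that $f$ is continuous, that every $K(y)$ is nonempty and convex, and that $(L)$ holds.*

(i) *If $d\in\partial K(y)$, all the $f_j$ are nonincreasing in the direction $d$ along $(y+\mathbb Rd)\cap U$. On each segment $[y-\varepsilon d,y+\varepsilon d]\subset U$, one of them is constant.*

(ii) *The cone $N(y)$ is generated by at most $r$ elements.*

**Proof.** (i) Monotonicity follows from $(L)$ by approximating $d$ from within $K(y)$. If no $f_j$ were constant on the segment, we would have $d\in K(y-\varepsilon d)$. Then $(L)$ would give $d\in K(y)$, which is false because $K(y)$ is open.

(ii) Suppose that $N(y)$ has $r+1$ distinct exposed rays. Choose $d_0,\dots,d_r\in\partial K(y)$ such that $\{a\in N(y):\nabla a\cdot d_i=0\}$ is the $i$th ray. Then $d_i+d_l\in K(y)$ for $i\neq l$. For small $\varepsilon$, also $d_i+d_l\in K(y-\varepsilon d_i)$, so $(L)$ gives

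$$y+\varepsilon d_l\prec y-\varepsilon d_i.$$

But by (i), one objective is constant on two of the segments $[y-\varepsilon d_i,y+\varepsilon d_i]$, and both contain $y$. This is a contradiction. Exposed points of a compact base are dense among its extreme points (Rockafellar, 1970, Theorem 18.6). Thus $N(y)$ has at most $r$ extreme rays. □

Given $d_0\in K(y_0)$, we call affine coordinates $y=(w,\tau)\in\mathbb R^{m-1}\times\mathbb R$ *adapted* if $y_0=0$ and $d_0=(0,-1)$. Since $K$ has an open graph and convex values, there is then $c>0$ such that

$$(v,-c)\in K(y)\quad\text{for all }|v|\le1\text{ and all }y\text{ near }0.\tag{2.1}$$

## 3. Classification of the facial followers

Let $\Lambda$ be a nonempty compact set of affine functions. We say that the follower is *homogeneously linear* on an open convex set $V\subset U$ if, for $u,y\in V$,

$$u\prec y\iff\text{there is }\alpha>0\text{ with }a(u)<\alpha\,a(y)\text{ for all }a\in\Lambda.\tag{3.1}$$

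Thus points are compared by linear objectives on the cone over $V\times\{1\}$. Orders of this kind occur in timelike Funk geometry (Papadopoulos and Yamada, 2019). The next lemma combines the penalty $h$ with the homogenization of Charnes and Cooper (1962).

**Lemma 3.1.** *Suppose that (3.1) holds, and let $Y=\{y:By\le b\}\subset V$ be a polytope. The optimal value $h_\Lambda(y)$ of*

$$\operatorname*{Max}_{v,\beta,t}\ \Big\{t:\ \nabla a\cdot v+a(0)\beta+t\le a(y)\ \ (a\in\Lambda),\quad Bv\le\beta b,\quad \tfrac12\le\beta\le2\Big\}$$

*is a concave exact penalty for $\mathscr E(Y)$.*

**Proof.** The constraints are jointly linear in $(y,v,\beta,t)$, and $(v,\beta)$ ranges over a polytope. So $h_\Lambda$ is finite and concave. The choice $(v,\beta,t)=(y,1,0)$ gives $h_\Lambda\ge0$ on $Y$.

If $h_\Lambda(y)>0$, then $u=v/\beta\in Y$ dominates $y$, with $\alpha=1/\beta$. Conversely, let $u\in Y$ dominate $y$ with factor $\alpha$. For small $s>0$, the pair

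$$(v,\beta)=(1-s)(y,1)+s\,\alpha^{-1}(u,1)$$

is feasible with $t=s\min_{a\in\Lambda}(a(y)-a(u)/\alpha)>0$. Exactness follows from Lemma 2.1. □

The converse rests on a geometric fact: a set whose nearly horizontal sections are polytopes of dimension at least two is convex near the horizontal level.

**Lemma 3.2.** *Let $\Sigma\subset\mathbb R\times\mathbb R^q$ be compact. Suppose that, for some $\eta_0>0$,*

$$\Sigma(w,\tau)=\{(\theta,\xi)\in\Sigma:\theta+w\cdot\xi=\tau\}$$

*is a nonempty polytope whenever $|w|,|\tau|\le\eta_0$. Put $Q(\theta)=\{\xi:(\theta,\xi)\in\Sigma\}$ and $\Sigma_\delta=\Sigma\cap\{|\theta|\le\delta\}$. Assume that $\dim Q(0)=k-1\ge1$. Then, for small $\delta>0$:*

(i) *The affine hull of $\Sigma_\delta$ has dimension $k$. It has affine coordinates $(\theta,\xi')$ in which every slice of $\Sigma_\delta$ contains a fixed ball about $\xi'=0$.*

(ii) *If $k=2$, these slices are intervals $[\xi_1(\theta),\xi_2(\theta)]$, with Lipschitz functions $\xi_1<\xi_2$.*

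(iii) *If $k\ge3$, the set $\Sigma_\delta$ is convex.*

**Proof.** Let $c\ge1$ bound $|\xi|$ on $\Sigma$, and put $\eta=\eta_0/(4c)$. Two points of $\Sigma$ satisfying

$$|\theta|,|\theta'|\le\eta_0/2,\qquad|\theta-\theta'|\le\eta|\xi-\xi'|$$

lie in one of the given sections: take $w$ parallel to $\xi-\xi'$. The segment between them is therefore in $\Sigma$. We say that such points are *joined*.

(i) Let $H$ be the affine hull of $\{0\}\times Q(0)$, and fix distinct points $p_1,p_2$ of that polytope. Every $z\in\Sigma$ of sufficiently small nonzero height is joined to one of $p_1,p_2$. The points of the resulting segment near that endpoint are joined to the other one. Consequently:

$(\dagger)$ From each of $p_1,p_2$ there starts a segment of $\Sigma\cap\operatorname{aff}(H\cup\{z\})$ that leaves $H$ on the side of $z$.

Apply $(\dagger)$ to points $z^+$ and $z^-$ of small positive and negative heights. Take a point near $p_1$ on the segment for $z^+$, and a point near $p_2$ on the segment for $z^-$, both outside $H$. These points are joined, and the segment between them crosses $\{\theta=0\}$ inside $H$. Hence

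$$\operatorname{aff}(H\cup\{z^+\})=\operatorname{aff}(H\cup\{z^-\}).$$

Since $z^+$ and $z^-$ are arbitrary, $\Sigma_\delta$ spans a $k$-dimensional affine subspace for small $\delta$.

Write this subspace as $\xi=\xi^\circ+\theta u+J\xi'$. Here $\xi^\circ$ is a relative interior point of $Q(0)$, $J$ is a linear isometry onto the direction space of $Q(0)$, and $u$ is orthogonal to that space. Taking $w=Jw'$ shows that the hypothesis holds for $\Sigma_\delta$ in the coordinates $(\theta,\xi')$, with a smaller $\eta_0$.

We may take for $p_1$ any vertex of $\{0\}\times Q(0)$. By $(\dagger)$, each vertex of $Q(0)$ is a limit of points of $Q(\theta)$ as $\theta\to0$. By convexity, the slices therefore contain a fixed ball for small $\theta$.

We now use these coordinates, drop the primes, and adjust $\eta_0,c,\eta$. Thus $q=k-1$, and $Q(\theta)$ contains the ball of radius $\rho>0$ about $0$ for $|\theta|\le\eta_0$.

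(ii) Let $|\theta|,|\theta'|\le\eta_0/4$ be distinct, and suppose that

$$\xi_*:=\xi_2(\theta')-|\theta-\theta'|/\eta>\xi_2(\theta).$$

Continue the line from $(\theta',\xi_2(\theta'))$ through $(\theta,\xi_*)$ until $\xi=0$. Its last point has height at most $\eta_0/2$ in absolute value. It belongs to $\Sigma$ and is joined to the first point. This contradicts $(\theta,\xi_*)\notin\Sigma$. So $\xi_2$ is Lipschitz, and likewise $\xi_1$.

(iii) Fix a unit vector $v\in\mathbb R^q$. On

$$O=\{(\theta,\zeta):|\theta|<\eta_0/2,\ \zeta\perp v,\ |\zeta|<\rho\},$$

define $\varphi(\theta,\zeta)=\max\{s:\zeta+sv\in Q(\theta)\}$. We show that $\varphi$ is concave.

Let $\mathcal D$ be the set of directions $e=(e_\theta,e_\zeta)\in\mathbb R\times v^\perp$ with $|e_\theta|<\eta|e_\zeta|$. It is open, and it is nonempty because $q\ge2$. Consider a line through $O$ with direction in $\mathcal D$. The plane spanned by this line and $(0,v)$ lies in one of the given hyperplanes. So $\varphi$ is concave and piecewise affine along the line.

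In particular, $\varphi$ is concave in each direction of a basis, and hence locally Lipschitz (Dacorogna, 2008, Theorem 2.31). For $e\in\mathcal D$, the distribution $\partial_e^2\varphi$ is a nonpositive Radon measure. By Fubini's theorem, it is concentrated on the set where the two one-sided derivatives along $e$ differ. This set meets each line of direction $e$ in finitely many points, so it has Lebesgue measure zero.

The matrices $ee^{\mathrm T}$, $e\in\mathcal D$, span the symmetric matrices. Thus $\nabla\varphi$ has locally bounded variation, and $D^2\varphi$ is a singular measure.

We use the rank-one theorem of Alberti (1993): for a map $g$ of locally bounded variation, the density of the singular part $D^sg$ with respect to $|D^sg|$ has rank one $|D^sg|$-almost everywhere. Here the density is also symmetric, so it has the form $\pm\nu\nu^{\mathrm T}$ with $\nu\ne0$. It is nonpositive on each vector of a basis chosen in $\mathcal D$, so the sign is minus. Therefore $D^2\varphi\le0$, and $\varphi$ is concave.

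Let $(\theta,\xi)\in\Sigma$ with $|\theta|<\eta_0/2$. If $\xi=0$, this is an interior point. Otherwise take $v=\xi/|\xi|$. Near this point, $\Sigma$ coincides with the convex set $\{s\le\varphi(\theta,\zeta)\}$.

So $\Sigma_\delta$ is locally convex for $\delta<\eta_0/2$. It is closed, and it is connected because every slice meets the axis $\xi=0$. A closed, connected, locally convex subset of Euclidean space is convex, by the Tietze–Nakajima theorem (Valentine, 1964). □

**Remark 3.1.** In (iii), convex sections would not suffice. The hyperboloid $\{|\xi|^2\le1+\theta^2,\ |\theta|\le1\}$ has convex nearly horizontal sections, but no $\Sigma_\delta$ is convex. This is where we use that the follower has finitely many objectives.

We can now state the main result.

**Theorem 3.1.** *Under $(H_1)$ and $(H_2)$, the follower is facial if and only if every $y_0\in U$ is of one of the following types.*

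(I) *There is a nonconstant affine function $a$, with $a(y_0)=0$, such that $u\prec y$ whenever $u,y\in U$ and $a(u)<0=a(y)$.*

(II) *There are an open convex neighbourhood $V$ of $y_0$, affine functions $\ell_0,\ell_1,\ell_2$, and $\kappa$-Lipschitz functions $\xi_1<\xi_2$ on $\mathbb R$, with $\kappa|\ell_2|<\ell_0$ on $V$, such that on $V$*

$$u\prec y\iff g_1(u)<g_1(y)\ \text{ and }\ g_2(u)<g_2(y).$$

*Here $g_i(y)$ is the unique root $\theta$ of $\ell_1(y)=\theta\ell_0(y)+\xi_i(\theta)\ell_2(y)$.*

(III) *The follower is homogeneously linear on a neighbourhood of $y_0$.*

*For a facial follower, points of rank one are of type (I), points of rank two are of type (II), and points of rank at least three are of type (III).*

**Proof.** *Necessity.* Let the follower be facial, and let $k$ be the rank at $y_0$. By $(L)$, we have $u\prec y$ if and only if $u-y\in K(y)$.

Suppose that $k=1$, and let $a$ generate $N(y_0)$. By $(L)$, we have $u\prec y_0\prec v$ whenever $a(u)<0<a(v)$. Given $a(u)<0=a(y)$, take $v=y+\varepsilon(y-u)\in U$ with $\varepsilon>0$. Then $u\prec v$, and $(L)$ gives $u\prec y$. This is (I).

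Suppose that $k\ge2$, and use adapted coordinates. By (2.1), for $y$ near $0$, each nonzero element of $N(y)$ is a positive multiple of a function

$$a_{\theta,\xi}(w,\tau)=\tau-\theta-\xi\cdot w,\qquad|\xi|\le c.$$

For a small $\delta_0>0$, define the compact set

$$\Sigma=\{(\theta,\xi):|\theta|\le\delta_0,\ a_{\theta,\xi}\in N((0,\theta))\}.$$

Lemma 2.2(c) shows that, for $y=(w,\tau)$ near $0$,

$$N(y)=\operatorname{cone}\{a_{\theta,\xi}:(\theta,\xi)\in\Sigma(w,\tau)\}.\tag{3.2}$$

By Lemma 2.3(ii), these sections are nonempty polytopes with at most $r$ vertices. Also $\dim Q(0)=k-1$, so Lemma 3.2 applies. Fix $\delta$ as in that lemma. Choose a ball $V$ about $0$ so small that $\Sigma(w,\tau)\subset\Sigma_\delta$ for $(w,\tau)\in V$.

If $k=2$, the functions given by $\Sigma_\delta$ have the form

$$\ell_1-\theta\ell_0-\xi'\ell_2,\qquad\xi_1(\theta)\le\xi'\le\xi_2(\theta),$$

where $\ell_0(0)=1$ and $\ell_1(0)=\ell_2(0)=0$. Extend the $\xi_i$ by constants outside $[-\delta,\delta]$. Shrink $V$ so that $\kappa|\ell_2|<\ell_0$ on it. The endpoints of the section at $y$ then give

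$$a_i^y=\ell_1-g_i(y)\ell_0-\xi_i(g_i(y))\ell_2,\qquad i=1,2.$$

The map $\theta\mapsto\theta\ell_0(u)+\xi_i(\theta)\ell_2(u)$ is strictly increasing. So $a_i^y(u)<0$ if and only if $g_i(u)<g_i(y)$. With (3.2), this gives (II).

If $k\ge3$, the set $\Lambda=\{a_{\theta,\xi}:(\theta,\xi)\in\Sigma_\delta\}$ is compact and convex. For $u,y\in V$, consider the planar compact convex set

$$M=\{(a(y),a(u)):a\in\Lambda\}.$$

It meets the vertical axis. By (3.2), $u\prec y$ if and only if $M$ misses the ray $\{0\}\times[0,\infty)$. In that case, $M$ and the ray can be strictly separated, and the separating line is not vertical. Thus $u\prec y$ if and only if some real $\alpha$ satisfies $a(u)<\alpha a(y)$ for all $a\in\Lambda$. After shrinking $V$, an element of $\Lambda$ with $\theta=-\delta$ is positive on $V$. This forces $\alpha>0$ and gives (III).

*Sufficiency.* Let $a$ be a nonconstant affine function. The set

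$$T=\{y\in U:a\in N(y)\}$$

is closed in the connected set $U\cap\{a=0\}$. To obtain Lemma 2.2(c), it suffices to prove that $T$ is also open there. Let $y_0\in T$.

For type (I), the cones $N(y)$ are one and the same ray along the hyperplane in (I). So that hyperplane is $\{a=0\}$, and $T=U\cap\{a=0\}$.

For type (III), Lemma 3.1 shows that the follower is facial on a neighbourhood $V$. Lemma 2.2, applied on $V$, gives openness.

For type (II), we have $N(y)=\operatorname{cone}\{a_1^y,a_2^y\}$ on $V$, with $a_i^y$ as above. The pairs $(\theta,\xi)$ for which $\ell_1-\theta\ell_0-\xi\ell_2$ vanishes at $y$ form a line, parametrized by $\xi$. Along this line, $\xi-\xi_i(\theta)$ is strictly increasing, and it vanishes at the pair defining $a_i^y$. Therefore $N(y)$ consists of the nonnegative multiples of those functions

$$\ell_1-\theta\ell_0-\xi\ell_2,\qquad\xi_1(\theta)\le\xi\le\xi_2(\theta),$$

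that vanish at $y$. This family does not depend on $y$, which gives openness. □

**Corollary 3.1.** *Under $(H_1)$ and $(H_2)$, let the follower be facial, with rank $r\ge3$ at $y_0$. Then there are affine functions $\ell_0,\dots,\ell_r$, with $\ell_0(y_0)>0$, such that near $y_0$*

$$u\prec y\iff\frac{\ell_j(u)}{\ell_0(u)}<\frac{\ell_j(y)}{\ell_0(y)}\quad(j=1,\dots,r).$$

**Proof.** In the preceding proof, $\Sigma_\delta$ is a convex body of dimension $r$. Its sections near $\theta=0$ have dimension $r-1$ and at most $r$ vertices. They are therefore simplices, and their vertices vary continuously with the cutting hyperplane.

Let $z$ be a relative interior point of a facet $\Phi$ of the simplex at $\theta=0$. Let $\Phi'$ be the smallest face of $\Sigma_\delta$ containing $z$. Suppose that $\dim\Phi'=r-2$. Since $r\ge3$, we can tilt the hyperplane slightly about $z$ so that it does not contain $\Phi$. Then $z$ lies in a face of dimension at most $r-3$ of the tilted simplex, contrary to continuity. Thus $\Phi'$ is a facet of $\Sigma_\delta$, and it crosses $\theta=0$.

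We obtain $r$ facets of $\Sigma_\delta$, which cut out all the facets of the nearby simplices. Let $W$ be the linear span of $\Lambda$, of dimension $r+1$. There are therefore linear forms $\lambda_1,\dots,\lambda_r$ on $W$ such that, for $y$ near $y_0$,

$$N(y)=\{a\in W:a(y)=0,\ \lambda_j(a)\ge0\text{ for all }j\}.$$

Evaluation at $y_0$ and $\lambda_1,\dots,\lambda_r$ form a basis of the dual of $W$. Let $\ell_0,\ell_1,\dots,\ell_r$ be the dual basis. Then $N(y)$ is generated by the functions $\ell_j-(\ell_j(y)/\ell_0(y))\ell_0$, and the result follows from $(L)$. □

**Example 3.1.** Let $p_1,\dots,p_s,q_1,\dots,q_t$ be affine functions that are positive on $U$. Suppose that the follower minimizes all the ratios $p_i/q_l$. Then

$$u\prec y\iff\max_i\frac{p_i(u)}{p_i(y)}<\min_l\frac{q_l(u)}{q_l(y)}.$$

This is (3.1) with $\Lambda=\{p_1,\dots,p_s,-q_1,\dots,-q_t\}$. It is the comparison of inputs and outputs under constant returns to scale (Charnes et al., 1978). Lemma 3.1 gives a concave exact penalty, computed by one linear program.

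If $s=t=2$ and $p_1,p_2,q_1,q_2$ are linearly independent, this follower cannot be rewritten with a common denominator, even locally. Indeed, the four extreme rays of $N(y)$ move in the four planes $\operatorname{span}(p_i,q_l)$. A common denominator would belong to all four, but their intersection is $\{0\}$.

**Example 3.2.** On $U=(0,\infty)^3$, take $f=(y_1,y_2,y_1/y_3)$ and

$$Y=\{y:\ y_3=y_1+y_2-1,\ \ 1\le y_1\le2,\ \ \tfrac12\le y_2\le\tfrac32\}.$$

Since $y_3/y_1=1+(y_2-1)/y_1$ on $Y$, one finds

$$\mathscr E(Y)=\{y\in Y:y_2\le1\text{ or }y_1=1\}.$$

The function $F=-y_1-y_2$ attains its minimum over this set only at $(2,1,2)$, which is not a vertex. No concave penalty exists. Adding the fourth objective $y_2/y_3$ produces a follower of Example 3.1, and restores a concave exact penalty on every polytope in $U$.

**Remark 3.2.** Suppose that the leader has finitely many decisions, each with its own polytope and a facial follower, and that $F$ is concave in $y$. Taking the largest of the finitely many thresholds makes these penalties exact for the whole bilevel problem.

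## 4. Cases in which the follower must be linear

We call the follower *ordinally linear* if there is a matrix $C$, with at most $r$ rows, such that $u\prec y$ if and only if $Cu<Cy$. The case without dominated points corresponds to $C=0$.

The convex case below uses an idea from utility theory: a convex function cannot have a family of flat, nonparallel level sets (see Reny, 2013). Here the objective that is flat may change from one level to the next.

**Theorem 4.1.** *Under $(H_1)$, suppose that all the $f_j$ are convex or that $U=\mathbb R^m$. Then the follower is facial if and only if it is ordinally linear.*

**Proof.** Sufficiency follows from the penalty $h$. For necessity, we may assume $(H_2)$ by Remark 2.1. It suffices to prove that $K(u)=K(y)$ whenever $u\prec y$. Indeed, $u$ dominates a neighbourhood of $y$, so $K$ is then locally constant, and hence constant. Lemma 2.3(ii) and $(L)$ give $C$.

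Put $d=u-y$, and suppose first that $U=\mathbb R^m$. If $e\in K(u)$, then $u+te\prec u\prec y$ for all $t>0$. So $d+te\in K(y)$, and $e\in\operatorname{cl}K(y)$. If $e\in K(y)$, then $u\prec y\prec y-te$. By $(L)$, $d+te\in K(u)$, so $e\in\operatorname{cl}K(u)$. The two open convex cones are therefore equal.

Suppose now that the $f_j$ are convex. We may assume $m\ge2$, since the claim is immediate from $(L)$ when $m=1$. By $(L)$, $d$ belongs to the dominance cone at every point of $[u,y]$. Use coordinates adapted to $d$ at any such point. We show that $K((0,\theta))$ is constant for small $\theta$.

Fix a unit vector $v\in\mathbb R^{m-1}$, and define $\sigma(\theta)$ by

$$(v,s)\in K((0,\theta))\iff s<\sigma(\theta).$$

By (2.1), $|\sigma|\le c$. For a small fixed $\varepsilon$, consider the segments

$$\Gamma_\theta=\{(tv,\theta+t\sigma(\theta)):|t|\le\varepsilon\}.$$

They are pairwise disjoint. Indeed, suppose that $\Gamma_\theta$ and $\Gamma_{\theta'}$ meet at $z$, with $\sigma(\theta)<\sigma(\theta')$. All objectives are nonincreasing along $\Gamma_{\theta'}$ and strictly decreasing along $(0,-1)$. Thus $(v,\sigma(\theta))\in K(z)$. By $(L)$, this vector lies in $K((0,\theta))$, a contradiction. Disjointness implies that $\sigma$ is $(1/\varepsilon)$-Lipschitz.

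By Lemma 2.3(i), the sets

$$\Theta_j=\{\theta:f_j\text{ is constant on }\Gamma_\theta\}$$

cover the interval under consideration. Almost every $\theta$ is a point of differentiability of $\sigma$ and a nonisolated point of some $\Theta_j$. Fix such a $\theta$, and let $\theta'\to\theta$ in $\Theta_j$ from one side.

A convex function that is constant on a segment has the same subdifferential at all its relative interior points. So the corresponding one-sided derivative $D$ of $f_j$ with respect to $\tau$ is the same at all such points of $\Gamma_\theta$. It is positive, because $f_j$ is convex and strictly increasing in $\tau$. For each $|t|<\varepsilon$,

$$f_j|_{\Gamma_{\theta'}}-f_j|_{\Gamma_\theta}=D\,\big(1+t\sigma'(\theta)\big)(\theta'-\theta)+o(\theta'-\theta).$$

The left side does not depend on $t$, so $\sigma'(\theta)=0$. Hence $\sigma$ is constant. Since $v$ is arbitrary, $K$ is locally constant along $[u,y]$, and $K(u)=K(y)$. □

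Finally, we restore the leader's variable. Neither $(H_1)$ nor $(H_2)$ is needed.

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^n$, $n\ge1$, be nonempty, open and convex, and let $f:\Omega\times U\to\mathbb R^r$ be continuous. The feasible set of $(P)$ has a concave penalty for every polytope $Z\subset\Omega\times U$ if and only if there is a matrix $C$, with at most $r$ rows, such that*

$$f(x,u)<f(x,y)\iff Cu<Cy\qquad(x\in\Omega,\ u,y\in U).$$

**Proof.** Sufficiency again follows from $h$. For necessity, fix $d\ne0$, and consider the open convex set of triples

$$T_d=\{(x,y,s):x\in\Omega,\ s>0,\ y\in U,\ y+sd\in U\}.$$

Call a triple *stable* if $y$ is weakly efficient for $f(x,\cdot)$ on $[y,y+sd]$.

Let $(x,y,s)$ be stable, and let $(x',y',s')\in T_d$ with $x'\ne x$. Choose $(x'',y'',s'')\in T_d$ so that the first triple lies strictly between the other two. Let $Z$ be the convex hull of

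$$\{x'\}\times[y',y'+s'd]\quad\text{and}\quad\{x''\}\times[y'',y''+s''d].$$

The section of this trapezoid at $x$ is $[y,y+sd]$. Thus $(x,y)$ is feasible for $(P)$, and it lies inside the edge joining $(x',y')$ to $(x'',y'')$. By Lemma 2.1, $(x',y')$ is feasible, so $(x',y',s')$ is stable. The case $x'=x$ follows by passing through a third triple. So either all triples are stable or none is.

Let $K$ be the set of $d\neq0$ for which none is stable. It is the dominance cone of $f(x,\cdot)$ at $y$, for every $(x,y)$. For $d\in K$, each $f_j(x,\cdot)$ can attain its minimum on $[y,y+sd]$ only at $y+sd$. Hence $(L)$ holds, and $f(x,u)<f(x,y)$ if and only if $u-y\in K$. Transitivity of dominance makes $K$ convex.

If $K$ is empty, take $C=0$. Otherwise Lemma 2.3(ii) gives $K=\{d:Cd<0\}$, with at most $r$ rows in $C$. □

## References

Alberti, G., 1993. Rank one property for derivatives of functions with bounded variation. Proceedings of the Royal Society of Edinburgh A 123, 239–274.

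Ankhili, Z., Mansouri, A., 2009. An exact penalty on bilevel programs with linear vector optimization lower level. European Journal of Operational Research 197, 36–41.

Bolintineanu, S., El Maghri, M., 1997. Pénalisation dans l'optimisation sur l'ensemble faiblement efficient. RAIRO Operations Research 31, 295–310.

Bonnel, H., Morgan, J., 2006. Semivectorial bilevel optimization problem: Penalty approach. Journal of Optimization Theory and Applications 131, 365–382.

Calvete, H.I., Galé, C., 1998. On the quasiconcave bilevel programming problem. Journal of Optimization Theory and Applications 98, 613–622.

Calvete, H.I., Galé, C., 2011. On linear bilevel problems with multiple objectives at the lower level. Omega 39, 33–40.

Charnes, A., Cooper, W.W., 1962. Programming with linear fractional functionals. Naval Research Logistics Quarterly 9, 181–186.

Charnes, A., Cooper, W.W., Rhodes, E., 1978. Measuring the efficiency of decision making units. European Journal of Operational Research 2, 429–444.

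Dacorogna, B., 2008. Direct Methods in the Calculus of Variations, second ed. Springer, New York.

Kornbluth, J.S.H., Steuer, R.E., 1981. Multiple objective linear fractional programming. Management Science 27, 1024–1039.

Martos, B., 1965. The direct power of adjacent vertex programming methods. Management Science 12, 241–252.

Papadopoulos, A., Yamada, S., 2019. Timelike Hilbert and Funk geometries. Differential Geometry and its Applications 67, 101554.

Reny, P.J., 2013. A simple proof of the nonconcavifiability of functions with linear not-all-parallel contour sets. Journal of Mathematical Economics 49, 506–508.

Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press, Princeton.

Valentine, F.A., 1964. Convex Sets. McGraw-Hill, New York.
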